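# SPARSE VARYING COEFFICIENT MODELS WITH AN INFORMATIVE NUMBER OF VISITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study varying coefficient models in which each of $n$ subjects makes a Poisson number of visits at noninformative times. The latent Poisson mean is at least a known number $a$, and may otherwise depend on the subject's trajectories in any way. Some subjects are never observed. We take a fixed number of bounded covariates, errors with four moments, coefficients with $\alpha\ge2$ derivatives, and $a$ between a positive constant and $\log n$. Up to logarithmic factors, we determine the minimax estimation rate and the smallest signal that permits consistent variable selection. Both are expressed through an extremal problem for Poisson mixtures, and are attained by a one-step procedure with signed weights. We solve the extremal problem in closed form, to the same accuracy, outside one window of its parameters. For $a\le0.03\log n$ both rates are $n^{-\Psi}$, where $\Psi$ is the mass that the semicircle law gives to $[0,\pi(a/\log n)^{1/2}]$. For fixed $a$ this is $\exp\{-2(a\log n)^{1/2}\}$. If the conditional moment functions are also smooth and $\alpha\le6$, the estimation rate is explicit over the whole range of $a$, and there is a sharp threshold for recovering the classical rate.

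*Key words and phrases:* Informative cluster size, minimax rate, oracle property, Poisson mixture, variable selection, varying-coefficient.

## 1. Introduction

In many longitudinal studies, how often a subject is measured depends on the quantity being measured. Patients who are doing badly may come more often, or not at all. Consider the varying coefficient model

$$Y_{ij}=\mathbf X_i(t_{ij})^\top\boldsymbol\beta(t_{ij})+\epsilon_i(t_{ij})+u_{ij},\qquad 1\le i\le n,\ 1\le j\le n_i,\tag{1.1}$$

where $\boldsymbol\beta=(\beta_1,\dots,\beta_L)^\top$ is a smooth function on $[0,1]$, $\epsilon_i$ is a subject-specific process, and $u_{ij}$ is measurement error. We attach to each subject an unobserved frailty $Z_i>0$. The triples $(\mathbf X_i,\epsilon_i,Z_i)$ are i.i.d. and, given these, the counts $n_i$ are independent Poisson variables with means $Z_i$. No model links $Z_i$ to $(\mathbf X_i,\epsilon_i)$. The target $\boldsymbol\beta$ describes the whole population, including the subjects with $n_i=0$.

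Noh and Park (2010), building on Huang, Wu and Zhou (2002) and Wang, Li and Huang (2008), proved the oracle property of a one-step group SCAD estimator with general subject weights $w_i$. They took the $n_i$ to be deterministic and left the random case open. The minimax results of Cai and Yuan (2011) and the high-dimensional results of Law and Ritov (2021) also concern noninformative counts.

Informative counts defeat both customary choices of weights. Let $\mathbf X\equiv1$, and let $(\epsilon,Z)$ be $(1,a)$ or $(-1,2a)$ with equal probability. With equal weights, the population least squares fit is $\beta-1/3$. The weights $w_i=(nn_i)^{-1}$ are the standard remedy for informative cluster size (Hoffman, Sen and Weinberg (2001); Williamson, Datta and Satten (2003)). They give $\beta-(2e^a+1)^{-1}$, because they cannot represent subjects who are never seen.

Joint models, such as those of Liang, Lu and Ying (2009) and McGee et al. (2020), remove the bias by specifying how the frailty enters the response. Without such a specification, Greenshtein and Ritov (2022) studied consistency of nonparametric maximum likelihood for a mean over strata, some of which are empty. The closest results on rates come from the unseen species problem, where signed weights go back to Good and Toulmin (1956). For estimating a support size, Wu and Yang (2019) found the order of the logarithm of the minimax risk, with different constants in the upper and lower bounds. Polyanskiy and Wu (2019) reduced such scalar problems to a modulus of continuity by convex duality, following Donoho and Liu (1991). We use that duality below.

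We determine, up to logarithmic factors, how well one can estimate and select in (1.1). There are two main steps. First, we reduce both problems to a scalar modulus. The reduction uses the fact that a frailty can bias the score appreciably only in directions where the score varies between subjects. Those directions are few and can be learned, so our weights depend on the direction as well as on $n_i$. Second, we evaluate the modulus outside one window of its parameters. Constants in the exponent matter here, since they become powers of $n$ when $a$ is of order $\log n$. To our knowledge, the exact exponent is new even for a scalar mean.

Section 2 describes the procedure, and Section 3 states the results. Section 4 discusses what remains open. Sections 5–7 contain the proofs.

## 2. One-step Procedure with Signed Weights

Write $\ell=\log n$. We use $\|\cdot\|$ for the $L_2$-norm of a function and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. Suppose that $Z_i\ge a$ and that each $\beta_l$ has $\alpha$ derivatives.

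### 2.1. Weights that account for unseen subjects

Let $\pi_k(z)=e^{-z}z^k/k!$, and write $E_zh=\sum_{k\ge0}h(k)\pi_k(z)$ for a real sequence $h$. Suppose subject $i$ receives total weight $h(n_i)$. We must have $h(0)=0$, and we would like $E_zh=1$ for all $z\ge a$. The best compromise between bias and variability at noise level $\delta$ is

$$\omega(\delta)=\inf_{h:\,h(0)=0}\Big\{\sup_{z\ge a}|E_zh-1|+\delta\sup_{z\ge a}(E_zh^2)^{1/2}\Big\}.\tag{2.1}$$

Let $h_\delta$ be a sequence at which this convex objective is at most $2\omega(\delta)$. It may take negative values. The function $\omega$ is nondecreasing and concave, and

$$\min(\delta,1)\le\omega(\delta)\le1,\qquad \omega(x\delta)\le x\,\omega(\delta)\quad(x\ge1).\tag{2.2}$$

For $c\in\{1,3/4\}$, put

$$r(c)=\max_{d\ge1}\ \min\Big\{d^{-\alpha},\ d^{-1/2}\omega\big(d^c/\sqrt n\big)\Big\},\qquad r_E=r(1),\quad r_S=r(3/4),\tag{2.3}$$

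where $d$ is real. These will be the rates for estimation and for selection. Note that $r_S\le r_E$.

### 2.2. One-step estimator and selector

Fix $c$, and let $K=\lceil r(c)^{-1/\alpha}\rceil$. Let $\mathbf B(t)\in\mathbb R^K$ be an orthonormal basis of the splines of degree $\alpha-1$ with equally spaced knots. For $\boldsymbol\gamma=(\boldsymbol\gamma_1^\top,\dots,\boldsymbol\gamma_L^\top)^\top\in\mathbb R^{LK}$, define

$$\mathbf U_{ij}=\mathbf X_i(t_{ij})\otimes\mathbf B(t_{ij}),\qquad \mathbf v_{ij}(\boldsymbol\gamma)=\mathbf U_{ij}(Y_{ij}-\mathbf U_{ij}^\top\boldsymbol\gamma),$$

$$\mathbf s_i(\boldsymbol\gamma)=\frac1{n_i}\sum_j\mathbf v_{ij}(\boldsymbol\gamma),\qquad \mathbf Q_i=\frac1{n_i}\sum_j\mathbf U_{ij}\mathbf U_{ij}^\top,$$

with $\mathbf s_i$ and $\mathbf Q_i$ zero when $n_i=0$. The visits of a subject are labeled in random order. Split the subjects into four parts of nearly equal size, and let $\mathrm{Ave}_m$ denote the average over the $m$th part.

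(1) With $h=h_{K/\sqrt n}$, let $\tilde{\mathbf Q}=\mathrm{Ave}_1\{h(n_i)\mathbf Q_i\}$, and let $\tilde{\boldsymbol\gamma}$ solve $\mathrm{Ave}_1\{h(n_i)\mathbf s_i(\boldsymbol\gamma)\}=\mathbf 0$. These are the weighted least squares equations with $w_i\propto h(n_i)/n_i$. If $\tilde{\mathbf Q}$ is singular, set all estimates to zero.

(2) Let $\hat{\mathbf C}$ be the symmetric part of $\mathrm{Ave}_2\{I(n_i\ge2)\mathbf v_{i1}(\tilde{\boldsymbol\gamma})\mathbf v_{i2}(\tilde{\boldsymbol\gamma})^\top\}$. Order its eigenvalues decreasingly. For $d=1,2,4,\ldots\le LK$, let $\mathbf P_d$ project onto the eigenvectors with indices in $[d,2d)$.

(3) With $\delta_d=d^c/\sqrt n$, compute

$$\hat{\boldsymbol\gamma}^{(m)}=\tilde{\boldsymbol\gamma}+\tilde{\mathbf Q}^{-1}\sum_d\mathbf P_d\,\mathrm{Ave}_m\{h_{\delta_d}(n_i)\mathbf s_i(\tilde{\boldsymbol\gamma})\},\qquad m=3,4.$$

To select variables, run these steps with $c=3/4$ and take

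$$\hat S=\{l:\ \hat{\boldsymbol\gamma}_l^{(3)\top}\hat{\boldsymbol\gamma}_l^{(4)}>(\ell r_S)^2\}.$$

To estimate, run them with $c=1$ and take $\hat\beta_l=\mathbf B^\top\hat{\boldsymbol\gamma}_l^{(3)}I(l\in\hat S)$.

## 3. Minimax Rates and Oracle Property

Fix $L$, an integer $\alpha\ge2$, and constants $a_0>0$ and $C_0\ge3$. Let $a=a_n$ be known, with $a_0\le a\le\log n$. Let $\mathcal P_n$ be the set of models (1.1) that satisfy the following.

(A1) The $t_{ij}$ are i.i.d. with a density $f$ such that $C_0^{-1}\le f\le C_0$. The $u_{ij}$ are i.i.d. with mean zero and $Eu^4\le C_0$. These two arrays are independent of each other and of all the $(\mathbf X_i,\epsilon_i,Z_i,n_i)$.

(A2) For all $t$ and $l$, $|X_l(t)|\le C_0$, and the eigenvalues of $E\mathbf X(t)\mathbf X(t)^\top$ are at least $C_0^{-1}$.

(A3) For all $t$, $E\mathbf X(t)\epsilon(t)=\mathbf 0$ and $E\epsilon(t)^4\le C_0$.

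(A4) For all $l$, the Sobolev norm $\|\beta_l\|+\|\beta_l^{(\alpha)}\|$ is at most $C_0$.

(A5) $Z\ge a$.

The trajectories need not be smooth, and $Z$ need not have any moments. Let $S=\{l:\beta_l\ne0\}$.

**Theorem 3.1.** *The procedure of Section 2 satisfies, uniformly over $\mathcal P_n$,*

(a) $P\big(\{l:\|\beta_l\|\ge2\ell r_S\}\subset\hat S\subset S\big)\to1$;

(b) $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O_p(\ell r_E)$.

*Conversely, for every selector $\bar S$ and every estimator $\bar{\boldsymbol\beta}$,*

(c) $\liminf_n\sup P(\bar S\ne S)\ge1/2$, *where the supremum is over the models in $\mathcal P_n$ with $\|\beta_l\|\ge\ell^{-9}r_S$ for all $l\in S$;*

(d) $\liminf_n\sup_{\mathcal P_n}P(\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|\ge\ell^{-9}r_E)\ge1/4$. *This remains true if $S$ is any given nonempty set.*

Parts (a), (b) and (d) give the oracle property in the sense of Noh and Park (2010), up to logarithmic factors in the rate. The next theorem evaluates $\omega$. For $D\ge0$, define

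$$\Lambda(a,D)=\int_0^{\sqrt a}(8D-4\pi^2x^2)_+^{1/2}\,dx.\tag{3.1}$$

Then $\Lambda(a,D)\le D$, with equality when $a\ge2D/\pi^2$.

**Theorem 3.2.** *There is a constant $C$, depending only on $a_0$, such that for all $a\ge a_0$ and $D\ge2$,*

$$\omega(e^{-D})\le D^Ce^{-\Lambda(a,D)}.$$

*If $a\le2D/(4+\pi^2)$ or $a\ge2D/\pi^2$, then also $\omega(e^{-D})\ge D^{-C}e^{-\Lambda(a,D)}$.*

Write $x_n\lesssim y_n$ if $x_n\le\ell^Cy_n$ for a constant $C$ and all large $n$, and $x_n\approx y_n$ if the reverse also holds. Put

$$\Psi(s)=\frac2\pi\int_0^s(1-x^2)^{1/2}dx,\qquad s_n=\min\Big\{1,\ \pi\sqrt{a/\log n}\Big\},$$

so that $\Lambda(a,\ell/2)=\ell\,\Psi(s_n)$.

**Corollary 3.3.**

(a) *If $a\le0.03\log n$, then $r_E\approx r_S\approx n^{-\Psi(s_n)}$. In particular, for fixed $a$,*

$$r_E\approx r_S\approx\exp\{-2\sqrt{a\log n}\}.$$

(b) *If $a\ge\frac{2\alpha-1}{(2\alpha+1)\pi^2}\log n$, then $r_E\approx n^{-\alpha/(2\alpha+1)}$. If $a\ge\pi^{-2}\log n$, then $r_S\approx n^{-2\alpha/(4\alpha+1)}$.*

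Thus consistent estimation and selection are possible for every fixed $a>0$, even when most subjects are never seen. The rate is then slower than any power of $n$, and extra smoothness changes it by logarithmic factors at most.

Under one more assumption, the estimation rate is explicit for all $a$ in our range.

(A6) The entries of $f(t)E\{\mathbf X(t)\mathbf X(t)^\top\mid Z=z\}$ and $f(t)E\{\mathbf X(t)\epsilon(t)\mid Z=z\}$, as functions of $t$, satisfy the bound in (A4) for every $z$.

**Theorem 3.4.** *Let $2\le\alpha\le6$. Over the models in $\mathcal P_n$ that satisfy* (A6), *the minimax rate in probability for $\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|$ is, up to powers of $\log n$,*

$$n^{-\alpha/(2\alpha+1)}+n^{-\Psi(s_n)}.$$

For example, let $\alpha=2$ and $a=A\log n$. Under (A6), the rate $n^{-2/5}$ is attainable up to logarithmic factors if and only if $A\ge A^*$, where $\Psi(\pi\sqrt{A^*})=2/5$, that is, $A^*=0.0478\ldots$. By the example in Section 1, the bias of the weights $(nn_i)^{-1}$ is that small only when $A\ge0.4$.

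## 4. Extensions

We have not found a closed form for $\omega(e^{-D})$ when $2D/(4+\pi^2)<a<2D/\pi^2$. Theorem 3.1 holds there, but Theorem 3.2 gives only an upper bound. Accordingly, the conditions in Corollary 3.3(b) are proved to be sufficient only.

The procedure uses $a$ and $\alpha$, and adaptation to them remains open. The least favorable frailties below range up to a power of $\log n$, so our lower bounds do not cover frailties confined to a fixed interval. We also do not treat informative visit times. The logarithmic factors have not been optimized, and we make no claim about finite-sample performance.

## 5. Proof of Theorem 3.2

After the substitution $z=w^2$, Poisson averaging behaves like Gaussian smoothing. Problem (2.1) then asks for a function that is small outside $[-\sqrt a,\sqrt a]$ and whose Fourier transform lies under a Gaussian envelope. Both bounds rest on one explicit potential. Writing it as a superposition is in the spirit of Buyarov and Rakhmanov (1999).

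For $a\le2D/\pi^2$, put $\Lambda=\Lambda(a,D)$, $R(x)=(8D-4\pi^2x^2)^{1/2}$, and

$$\Theta(\zeta)=\int_0^{\sqrt a}\mathrm{Re}\,\{R(x)^2-\zeta^2\}^{1/2}dx,\qquad N(t)=\frac1{2\pi}\int_0^{\sqrt a}\{t^2-R(x)^2\}_+^{1/2}dx,$$

with the principal square root. The function $\Theta$ is continuous on $\mathbb C$, and harmonic off the rays $\mathcal R=\{\xi\in\mathbb R:|\xi|\ge R(\sqrt a)\}$.

**Lemma 5.1.** *Let $a<2D/\pi^2$, and let $\xi,\sigma$ be real.*

(i) $\Theta(\xi)\le\min\{\Lambda,(D-\xi^2/8)_+\}$, *and $\Theta(\xi)=(D-\xi^2/8)_+$ on $\mathcal R$.*

(ii) $\sqrt a\,|\sigma|\le\Theta(\xi+i\sigma)\le\Theta(\xi)+\sqrt a\,(\sigma^2+|\sigma|\sqrt{8D})^{1/2}$.

(iii) *For nonreal $\zeta$, $\Theta(\zeta)=\Lambda+2\int_0^\infty\log|1-\zeta^2/t^2|\,dN(t)$.*

**Proof.** Part (i) follows from $\Theta(\xi)=\Lambda(a,(D-\xi^2/8)_+)$.

For (ii), let $\zeta=\xi+i\sigma$ and $v=\mathrm{Re}(R^2-\zeta^2)^{1/2}$. Then

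$$2v^2=R^2-\xi^2+\sigma^2+\{(R^2-\xi^2-\sigma^2)^2+4R^2\sigma^2\}^{1/2}.$$

Hence $\sigma^2\le v^2\le(R^2-\xi^2)_++\sigma^2+R|\sigma|$. Take square roots and integrate over $x$.

For (iii), use

$$\int_0^\infty\log\frac{u^2+A}{u^2+R^2}\,du=\pi(\sqrt A-R).$$

This is elementary for $A>0$ and extends analytically to $A\notin(-\infty,0]$. Put $A=R(x)^2-\zeta^2$, take real parts, substitute $t^2=u^2+R(x)^2$, and integrate over $x$. ∎

**Lemma 5.2.** *Let $D\ge2$ and $0<a_1\le a<2D/\pi^2$. There is an even entire function $H$, real on $\mathbb R$, with $H(0)=1$ and*

$$|H(x)|\le D^Ce^{-\Lambda}\quad(|x|\ge\sqrt a),\qquad |H(x+iy)|\le D^Ce^{D-\Lambda+2y^2}$$

*for real $x,y$. The constant $C$ depends only on $a_1$.*

**Proof.** We use the classical device of replacing a measure by unit point masses. Let $t_0=0$, define $t_j>0$ by $N(t_j)=j$ for $j\ge1$, and put

$$\psi(\zeta)=\prod_{j\ge2}(1-\zeta^2/t_j^2)^2.$$

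Since $\sqrt a\,(t-\sqrt{8D})\le2\pi N(t)\le\sqrt a\,t$, we have $t_j\ge2\pi j/\sqrt a$ and $t_1\le D^C$. Comparison with the product for $\sinh$ gives $|\psi(\zeta)|\le e^{\sqrt a|\zeta|}$. Also, $\psi\ge0$ on $\mathbb R$. Since $a\le D$, we have $\psi(\xi)\ge(1-1/24)^2$ for $|\xi|\le D^{-1/2}$.

Fix $\xi\ge0$. Let $\sigma=D^{-3/2}$, $\zeta=\xi+i\sigma$ and $\phi(t)=\log|1-\zeta^2/t^2|$. As $e^{2\phi}$ is a convex quadratic in $t^{-2}$, the function $\phi$ decreases up to some $t^*\le\infty$ and then increases. If $\xi\le\sigma$, then $\phi\ge0$. Otherwise its minimum is $\log\{2\xi\sigma/(\xi^2+\sigma^2)\}\ge-\log(\xi/\sigma)$.

For $t_j\le t^*$, bound $\phi(t_j)$ by $\int_{t_{j-1}}^{t_j}\phi\,dN$. For $t_j>t^*$, bound it by $\int_{t_j}^{t_{j+1}}\phi\,dN$. At most one interval is left unused, and it has mass one. Therefore

$$\sum_{j\ge1}\phi(t_j)\le\int\phi\,dN+\log\max(1,\xi/\sigma).$$

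By Lemma 5.1(ii), $\Theta(\zeta)\le\Theta(\xi)+C$. The omitted factor $|1-\zeta^2/t_1^2|$ is always at least $\sigma/t_1$, and is at least $\xi^2/(2t_1^2)$ when $\xi\ge2t_1$. So it is at least $D^{-C}(1+\xi^2)$. Finally, $\psi(\xi)\le|\psi(\zeta)|$, factor by factor. With Lemma 5.1(iii), these facts give

$$\psi(\xi)\le\frac{D^Ce^{\Theta(\xi)-\Lambda}}{1+\xi^2},\qquad\xi\in\mathbb R.\tag{5.1}$$

Now define

$$H(w)=\int_{|\xi|\le\sqrt{8D}}\psi(\xi)\cos(\xi w)\,d\xi\Big/\int_{|\xi|\le\sqrt{8D}}\psi(\xi)\,d\xi.$$

The denominator is at least $D^{-1/2}$. The function $\psi$ has exponential type at most $\sqrt a$ and lies in $L_1\cap L_2$. By the Paley–Wiener theorem, $\int_{\mathbb R}\psi(\xi)\cos(\xi x)d\xi=0$ for $|x|\ge\sqrt a$. Since $\Theta(\xi)=0$ for $|\xi|\ge\sqrt{8D}$, (5.1) gives the first bound. The second follows from (5.1), Lemma 5.1(i), and $|\xi y|-\xi^2/8\le2y^2$. ∎

**Proof of the upper bound.** Let $\rho=1-1/D$, and apply Lemma 5.2 with $a'=\rho\min(a,2D/\pi^2)$ in place of $a$. By (3.1), $\Lambda(a',D)\ge\Lambda(a,D)-C$.

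Expand the entire function $G(z)=e^zH(\sqrt z)$ as $\sum_kc_kz^k/k!$. Then $c_0=1$. If $z=(x+iy)^2$, then $\mathrm{Re}\,z+2y^2=|z|$. Hence $|G(z)|\le Me^{|z|}$ with $M=D^Ce^{D-\Lambda(a,D)}$. Cauchy's estimate on $|z|=k$ gives $|c_k|\le eM\sqrt k$ for $k\ge1$.

Take $h(k)=1-\rho^kc_k$. Then $h(0)=0$ and $\sup_k|h(k)|\le1+eM\sqrt D$. For $z\ge a$ we have $\rho z\ge a'$, so

$$|1-E_zh|=e^{-(1-\rho)z}|H(\sqrt{\rho z})|\le D^Ce^{-\Lambda(a,D)}.$$

Substitution in (2.1) completes the proof. ∎

**Proof of the lower bound.** If $a\ge2D/\pi^2$, use (2.2). Suppose that $a\le2D/(4+\pi^2)$, which is equivalent to $R(\sqrt a)\ge4\sqrt a$.

Let $h$ have finite objective value $\varepsilon$ in (2.1) at $\delta=e^{-D}$. Then $\varepsilon\ge e^{-D}$. Put $G(z)=\sum_k\{1-h(k)\}z^k/k!$. For $|z|\ge a$,

$$|G(z)|\le e^{|z|}E_{|z|}|1-h|\le2\varepsilon e^{D+|z|}.$$

The entire function $H(w)=G(w^2)e^{-w^2-w^2/D}$ has $H(0)=1$, and satisfies

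$$|H(x)|\le\varepsilon e^{-x^2/D}\quad(|x|\ge\sqrt a),$$

$$|H(x+iy)|\le2\varepsilon e^{D+(2+1/D)y^2-x^2/D}\quad(|x+iy|\ge\sqrt a).$$

Let $\hat H(\xi)=\int H(x)e^{i\xi x}dx$. For $|\xi|\ge4\sqrt a$, move the contour to $y=\xi/4$, where the second bound applies. This gives

$$|\hat H(\xi)|\le C\varepsilon\sqrt D\exp\Big(D-\frac{\xi^2}8+\frac{\xi^2}{16D}\Big).\tag{5.2}$$

The exponent is at most $(D-\xi^2/8)_++1/2$.

Let $\psi(\zeta)=\int_{-\sqrt a}^{\sqrt a}H(x)e^{i\zeta x}dx$. On $\mathbb R$, $|\psi-\hat H|\le C\varepsilon\sqrt D$. So $|\psi|\le C\varepsilon\sqrt D\,e^\Theta$ on $\mathcal R$, by (5.2) and Lemma 5.1(i).

The function $\log|\psi|-\Theta$ is subharmonic on $\mathbb C\setminus\mathcal R$. It is bounded above by Lemma 5.1(ii), because $|\psi(\zeta)|$ is at most a constant times $e^{\sqrt a|\mathrm{Im}\,\zeta|}$. On a domain with nonpolar boundary, a subharmonic function that is bounded above does not exceed the supremum of its upper limits at finite boundary points (Ransford (1995, Theorem 3.6.9)). Hence $|\psi|\le C\varepsilon\sqrt D\,e^\Theta$ everywhere, and $|\hat H|\le C\varepsilon\sqrt D\,e^\Lambda$ on $\mathbb R$.

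Use this bound for $|\xi|\le4\sqrt D$, and (5.2) for larger $|\xi|$. Fourier inversion yields

$$1=\frac1{2\pi}\int\hat H(\xi)\,d\xi\le C\varepsilon De^\Lambda.\qquad∎$$

## 6. Proof of Theorem 3.1

From here on, constants may depend on $L,\alpha,a_0$ and $C_0$. Write $r=r(c)$. Taking $d=n^{1/(2\alpha+2c-1)}$ in (2.3) and using (2.2) gives

$$r\ge n^{-\alpha/(2\alpha+2c-1)}.\tag{6.1}$$

A maximizer $d$ in (2.3) has $d^{-\alpha}\ge r$. Since $\alpha\ge2$, it follows that

$$d\le n^{1/(2\alpha+2c-1)},\qquad d^c/\sqrt n\le n^{-0.3},\qquad K=O(n^{2/9}).\tag{6.2}$$

By Theorem 3.2, $r\le\omega(n^{-0.3})\to0$, so $K\to\infty$. For any $d<r^{-1/\alpha}$, the second entry of the minimum in (2.3) is at most $r$. With (2.2), this gives

$$\omega(d^c/\sqrt n)\le Cr\sqrt d,\qquad1\le d\le LK.\tag{6.3}$$

**Proof of Theorem 3.1 (a) and (b).** We use two standard properties of splines (Schumaker (1981)). First, $|\mathbf B(t)|^2\le CK$. Second, there are $\beta_l^*=\mathbf B^\top\boldsymbol\gamma_l^*$ with $\|\beta_l-\beta_l^*\|\le CK^{-\alpha}$ and $\sup_t|\beta_l^*(t)|\le C$.

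Let $\mathbf U(t)=\mathbf X(t)\otimes\mathbf B(t)$ and $\mathbf Q=E\int f\,\mathbf U\mathbf U^\top$. The eigenvalues of $\mathbf Q$ are bounded away from $0$ and $\infty$. Define the score of a completely observed subject by

$$\mathbf S(\boldsymbol\gamma)=\int f\,\mathbf U\,(\mathbf X^\top\boldsymbol\beta+\epsilon-\mathbf U^\top\boldsymbol\gamma).$$

Then $E\mathbf S(\boldsymbol\gamma)=\mathbf Q(\boldsymbol\gamma^*-\boldsymbol\gamma)+\mathbf e$, where $|\mathbf e|\le CK^{-\alpha}$.

Suppose the functions $\mathbf B^\top\boldsymbol\gamma_l$ are bounded by a constant. Bessel's inequality gives $E|\mathbf S(\boldsymbol\gamma)|^2\le C$. Given $(\mathbf X_i,\epsilon_i,Z_i,n_i)$, the $\mathbf v_{ij}$ are i.i.d. with mean equal to that subject's $\mathbf S$. Hence, for every unit vector $\mathbf x$,

$$\big|\mathbf x^\top[E\{h_\delta(n_i)\mathbf s_i\}-E\mathbf S]\big|=\big|E\{(E_Zh_\delta-1)\mathbf x^\top\mathbf S\}\big|\le2\omega(\delta)\{E(\mathbf x^\top\mathbf S)^2\}^{1/2}.\tag{6.4}$$

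Jensen's inequality over the visits and the bound on $E_zh_\delta^2$ give

$$E\{h_\delta(n_i)\mathbf x^\top\mathbf s_i\}^2\le C\omega(\delta)^2/\delta^2.\tag{6.5}$$

*Step (1).* Let $\delta=K/\sqrt n$. By (2.2) and (6.3), $\omega(\delta)\le Cr_1$, where $r_1=K^{3/4-\alpha}$. Conditioning as in (6.4) gives $\|E\tilde{\mathbf Q}-\mathbf Q\|\le C\omega(\delta)$. Since $\|\mathbf Q_i\|_F\le CK$, we also have $E\|\tilde{\mathbf Q}-E\tilde{\mathbf Q}\|_F^2\le C\omega(\delta)^2$. Moreover,

$$\tilde{\boldsymbol\gamma}-\boldsymbol\gamma^*=\tilde{\mathbf Q}^{-1}\mathrm{Ave}_1\{h_\delta(n_i)\mathbf s_i(\boldsymbol\gamma^*)\}.$$

By (6.4) and (6.5),

$$\|\tilde{\mathbf Q}-\mathbf Q\|+|\tilde{\boldsymbol\gamma}-\boldsymbol\gamma^*|=O_p(r_1).$$

Note that $\sqrt K\,r_1\to0$ and $r_1^2\le K^{-\alpha}\le r$. With probability tending to one, therefore, $\|\tilde{\mathbf Q}^{-1}\|$ and the functions $\mathbf B^\top\tilde{\boldsymbol\gamma}_l$ are bounded. Condition on such a first part, and write $\mathbf S=\mathbf S(\tilde{\boldsymbol\gamma})$.

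*Step (2).* The mean of $\hat{\mathbf C}$ is $\mathbf C_+=E\{P(n_i\ge2\mid Z)\mathbf S\mathbf S^\top\}$. It has bounded trace, so its $j$th eigenvalue is at most $C/j$. Since $Z\ge a_0$, we have $E\mathbf S\mathbf S^\top\preceq C\,\mathbf C_+$.

The fourth moment conditions give $E\|\hat{\mathbf C}-\mathbf C_+\|_F^2\le CK^2/n$, which is $o(K^{-2})$ by (6.2). By Weyl's inequality, with probability tending to one the $j$th eigenvalue of $\hat{\mathbf C}$ is at most $C/j$ for all $j\le LK$, and

$$E(\mathbf x^\top\mathbf S)^2\le C/d\quad\text{for all $d$ and all unit $\mathbf x$ in the range of }\mathbf P_d.\tag{6.6}$$

Condition also on such a second part.

*Step (3).* By (6.3)–(6.6), the vector $\mathbf P_d\mathrm{Ave}_m\{h_{\delta_d}(n_i)\mathbf s_i\}$ estimates $\mathbf P_dE\mathbf S$ with bias of norm at most $Cr$, and with covariance matrix at most $Cr^2d^{1-2c}\mathbf P_d$. There are $O(\ell)$ mutually orthogonal blocks. Thus the common conditional mean $\boldsymbol\theta$ of $\hat{\boldsymbol\gamma}^{(3)}$ and $\hat{\boldsymbol\gamma}^{(4)}$ satisfies

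$$|\boldsymbol\theta-\boldsymbol\gamma^*|\le|(\mathbf I-\tilde{\mathbf Q}^{-1}\mathbf Q)(\tilde{\boldsymbol\gamma}-\boldsymbol\gamma^*)|+Cr\sqrt\ell=O_p(r\sqrt\ell).\tag{6.7}$$

Let $c=3/4$. The covariance of each block has Frobenius norm at most $Cr^2$. The covariance of a sum of $J$ vectors is at most $J$ times the sum of their covariances. So the conditional covariance $\mathbf V$ of $\hat{\boldsymbol\gamma}_l^{(m)}$ has $\|\mathbf V\|_F\le C\ell^{3/2}r^2$.

The statistic $T_l=\hat{\boldsymbol\gamma}_l^{(3)\top}\hat{\boldsymbol\gamma}_l^{(4)}$ has conditional mean $|\boldsymbol\theta_l|^2$ and conditional variance $2\boldsymbol\theta_l^\top\mathbf V\boldsymbol\theta_l+\|\mathbf V\|_F^2$. If $\beta_l=0$, then $T_l=o_p(\ell^2r^2)$ by (6.7). If $\|\beta_l\|\ge2\ell r$, then $T_l=\|\beta_l\|^2\{1+o_p(1)\}$. This proves (a).

Let $c=1$. The covariance of each block has trace at most $Cr^2$, so $|\hat{\boldsymbol\gamma}^{(3)}-\boldsymbol\gamma^*|=O_p(r_E\sqrt\ell)$. By (a), with probability tending to one every deleted coefficient has norm below $2\ell r_S\le2\ell r_E$. This proves (b). ∎

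For the lower bounds we need a least favorable frailty that is not too large. Let $b=\ell^6$, let $\mu$ be the uniform distribution on $[a,b+1]$, and put $m_k=\int\pi_k\,d\mu$. Since $\pi_k(z')\ge e^{-1}\pi_k(z)$ for $z\le z'\le z+1$,

$$\pi_k(z)\le e(b+1)m_k,\qquad a\le z\le b.\tag{6.8}$$

**Lemma 6.1.** *Let $\omega_b$ be defined by* (2.1) *with both suprema restricted to $[a,b]$. For large $n$ and $n^{-1/2}\le\delta\le1$, $\omega(\delta)\le C\omega_b(\delta)$.*

**Proof.** Let $h$ have finite restricted objective value $\varepsilon$. Then $\varepsilon\ge\delta$. Put $g(k)=\{1-h(k)\}I(k\le b)$ and $M=2\varepsilon/\delta\le2\varepsilon\sqrt n$. We have $E_zg^2\le M^2$ for all $z\ge a$, because $\pi_k(z)\le\pi_k(b)$ when $k\le b\le z$.

The function $F(z)=E_zg$ is entire. The Cauchy–Schwarz inequality and the Poisson tail bound give $|F|\le2\varepsilon$ on $[a,b/2]$. Also, $|F|\le e^2M$ on the disc $|z-a|\le1$.

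In this disc slit along $[a,a+1]$, the harmonic measure of the circle at $a-x$ is $(4/\pi)\arctan\sqrt x\le2\sqrt x$, as one sees by taking a square root. Since $\log|F|$ is subharmonic,

$$|F(a-x)|\le2\varepsilon(e^2\sqrt n)^{2\sqrt x}\le C\varepsilon,\qquad0\le x\le\ell^{-3}.$$

Let $\rho=1-\ell^{-4}$ and $h'(k)=1-\rho^kg(k)$. Then $h'(0)=0$ and $1-E_zh'=e^{-(1-\rho)z}F(\rho z)$. For $z\ge a$ we have $\rho z\ge a-\ell^{-3}$. So $|1-E_zh'|\le C\varepsilon$ if $\rho z\le b/2$, and $|1-E_zh'|\le e^{-\ell^2/2}M\le\varepsilon$ otherwise. Finally, $(E_zh'^2)^{1/2}\le1+M\le3\varepsilon/\delta$. ∎

**Lemma 6.2.** *For large $n$ and $n^{-1/2}\le\delta\le1$, there is a signed measure $\nu$ on $[a,b]$, of total variation at most one, such that $\nu_k=\int\pi_k\,d\nu$ satisfies*

$$\sum_{k\ge1}\nu_k^2/m_k\le\delta^2,\qquad\text{and}\qquad\nu([a,b])\ge\ell^{-4}\omega(\delta).$$

**Proof.** For sequences with $h(0)=0$ and $\|h\|_m^2=\sum_kh(k)^2m_k<\infty$, let

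$$\Phi(\nu,h)=\int(1-E_zh)\,d\nu(z)+\delta\|h\|_m.$$

By (6.8) and Lemma 6.1, $\inf_h\max_\nu\Phi\ge\omega_b(\delta)/\sqrt{e(b+1)}\ge\ell^{-4}\omega(\delta)$.

The measures of total variation at most one form a weak-star compact convex set. The function $\Phi$ is continuous and affine in $\nu$, and continuous and convex in $h$. Under these conditions the infimum and maximum can be interchanged (Sion (1958)). Thus some $\nu$ has $\Phi(\nu,h)\ge\ell^{-4}\omega(\delta)$ for all $h$.

Taking $h=0$ gives the second claim. Rescaling $h$ shows that $\sum_kh(k)\nu_k\le\delta\|h\|_m$ for all $h$, which is the first. ∎

**Proof of Theorem 3.1 (c) and (d).** Round a maximizer in (2.3) up to an integer $d$, and let $\delta=d^c/\sqrt n$. Multiply the measure of Lemma 6.2 by a factor of at most $1/\ell$, so that its total variation $|\nu|([a,b])$ is at most $1/2$ and

$$\bar\nu:=\nu([a,b])=\ell^{-5}\min\{\omega(\delta),d^{1/2-\alpha}\},\qquad\sum_{k\ge1}\nu_k^2/m_k\le\delta^2/\ell^2.$$

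Take $f\equiv1$, $u_{ij}\sim N(0,1)$ and $X_1\equiv1$. Let the other covariates be independent random signs with zero coefficients. Put $e_j(t)=\sqrt2\cos(\pi jt)$ and $\eta=b^{-1/2}$. For $\tau\in[-1,1]^d$, generate a subject's frailty and trajectory $W=\beta_1+\epsilon$ as follows.

- With probability $1-|\nu|([a,b])$, draw $Z$ from $\mu$ and set $W\equiv0$.
- Otherwise, draw $Z$ from the normalized measure $|\nu|$, and independently draw $J$ uniformly from $\{1,\dots,d\}$. Then draw a sign $\chi$ with conditional mean $\tau_J\,(d\nu/d|\nu|)(Z)$, and set $W=\eta\chi e_J$.

Then $\beta_1=EW=\eta\bar\nu d^{-1}\sum_j\tau_je_j$. For $\tau\in\{-1,1\}^d$,

$$2^{-\alpha}\ell^{-8}r\le\|\beta_1\|=\eta\bar\nu/\sqrt d\le\ell^{-8}d^{-\alpha}.\tag{6.9}$$

All these models belong to $\mathcal P_n$ for large $n$.

The covariates are ancillary, and the remaining data on a subject are $(k,t_1,y_1,\dots,t_k,y_k)$. As reference measure, take counting measure for $k$, with uniform times and standard normal responses. The density is

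$$q_\tau=q_0+\sum_j\tau_j\Delta_j,\qquad\Delta_j=\frac{\nu_k}d\,\varphi_j,\qquad\varphi_j=\frac{L_j^+-L_j^-}2,$$

where $L_j^\pm=\prod_{i\le k}\exp\{\pm\eta e_j(t_i)y_i-\eta^2e_j(t_i)^2/2\}$. Note that $\varphi_j=0$ when $k=0$, and that $q_\tau\ge m_k/2$.

For fixed $k$, the inner product of $\varphi_j$ and $\varphi_{j'}$ under the reference measure is $(A_+^k-A_-^k)/2$, where $A_\pm=\int_0^1\exp(\pm\eta^2e_je_{j'})$. Its absolute value is at most

$$ke^{2\eta^2k}\Big|\int_0^1\sinh(\eta^2e_je_{j'})\Big|.$$

For odd $p$, the integral $\int(e_je_{j'})^p$ vanishes unless $vj=v'j'$ for some positive odd $v,v'\le p$. For a given $j$, this allows at most $p^2$ values of $j'$. So every absolute row sum of the Gram matrix is at most

$$ke^{2\eta^2k}\sum_{p\text{ odd}}p^2(2\eta^2)^p/p!\le Ce^{3k/b}.$$

For $k>10b$, (6.8) gives $\nu_k^2/m_k\le e(b+1)\pi_k(b)\le e(b+1)(e/10)^k$. Such $k$ contribute $o(n^{-2})$ to $\sum_ke^{3k/b}\nu_k^2/m_k$. Consequently, for all $\tau$ and all $x\in\mathbb R^d$,

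$$\int\frac{(\sum_jx_j\Delta_j)^2}{q_\tau}\le\frac{C\delta^2}{\ell^2d^2}|x|^2.\tag{6.10}$$

For (c), take $c=3/4$ and use the mixture method of Ingster and Suslina (2003). Compare $\tau=0$, for which $S$ is empty, with $\tau$ uniform on $\{-1,1\}^d$, for which $S=\{1\}$. Let $\mathbf A$ have entries $\int\Delta_j\Delta_{j'}/q_0$. By (6.10), $\|\mathbf A\|\le C/(n\ell^2\sqrt d)$. With $\tau'$ an independent copy of $\tau$, one plus the $\chi^2$-divergence of the mixture from the null is

$$E(1+\tau^\top\mathbf A\tau')^n\le E\exp(n^2|\mathbf A\tau'|^2/2)\le\exp(C\ell^{-4})\to1.$$

Thus the two error probabilities of any test sum to at least $1-o(1)$. With (6.9), this proves (c).

For (d), take $c=1$ and use Assouad's argument. By (6.10), sign vectors that differ in one coordinate give a $\chi^2$-divergence of at most $C/(n\ell^2)$ per subject. The total variation distance between the corresponding sample laws tends to zero. Under the uniform prior on $\tau$, the signs of the $\int\bar\beta_1e_j$ therefore make at least $d\{1/2-o(1)\}$ errors on average.

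For some $\tau$, then, they make at least $d/4$ errors with probability at least $1/3-o(1)$. On that event, $\|\bar\beta_1-\beta_1\|\ge\eta\bar\nu/(2\sqrt d)\ge\ell^{-9}r_E$. For any other nonempty $S$, relabel so that $1\in S$, and give the remaining indices in $S$ the known coefficient $1$. ∎

## 7. Proofs of Corollary 3.3 and Theorem 3.4

Differentiating (3.1) gives

$$\frac{\partial\Lambda}{\partial D}=\frac2\pi\arcsin\min\Big\{1,\ \pi\sqrt{\frac a{2D}}\Big\}.\tag{7.1}$$

In particular, $\Lambda(a,\cdot)$ is concave.

**Proof of Corollary 3.3.** Let $d=e^x$ be a maximizer in (2.3). By (6.2), $\ell/2-cx\ge0.3\ell$. By Theorem 3.2,

$$r(c)\lesssim\exp[-\max\{\alpha x,\phi(x)\}],\qquad\phi(x)=x/2+\Lambda(a,\ell/2-cx).$$

(a) If $a\le0.03\ell$, then $\pi^2a\le D$ for all $D\ge0.3\ell$, so (7.1) is at most $1/2$ there. Hence $\phi(x)\ge\phi(0)=\ell\Psi(s_n)$. Conversely, $d=1$ gives $r(c)\ge\omega(n^{-1/2})$, and the lower bound of Theorem 3.2 applies because $0.03<1/(4+\pi^2)$. For fixed $a$, $\ell\Psi(s_n)=2\sqrt{a\ell}+O(\ell^{-1/2})$.

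(b) The lower bounds are (6.1). Let $c=1$. The function $\phi$ is concave on $[0,\ell/(2\alpha+1)]$. At the right endpoint the hypothesis gives $\Lambda(a,D)=D$, so $\phi=\alpha\ell/(2\alpha+1)$ there.

At the left endpoint, $\phi(0)\ge\ell\Psi(s)$, where $s^2=(2\alpha-1)/(2\alpha+1)\ge1/2$. The function $\Psi(s)-(1+s^2)/4$ is concave, positive at $2^{-1/2}$, and zero at $1$. Hence $\Psi(s)\ge(1+s^2)/4=\alpha/(2\alpha+1)$. This proves the claim for $r_E$.

If $a\ge\ell/\pi^2$ and $c=3/4$, then $\phi(x)=\ell/2-x/4$. So $\max\{\alpha x,\phi(x)\}\ge2\alpha\ell/(4\alpha+1)$. ∎

**Proof of Theorem 3.4.** Put $\boldsymbol\Gamma=fE\mathbf X\mathbf X^\top$ and $\mathbf g=\boldsymbol\Gamma\boldsymbol\beta$. Let $\varphi$ be an entry of either. Let $W_{ij}$ be the corresponding entry of $\mathbf X_i(t_{ij})\mathbf X_i(t_{ij})^\top$ or $\mathbf X_i(t_{ij})Y_{ij}$. Then $\varphi=E\varphi_Z$, where $\varphi_z(t)=f(t)E(W_{ij}\mid Z_i=z,t_{ij}=t)$. By (A4) and (A6), the $\varphi_z$ have bounded Sobolev norms.

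For $d=1,2,4,\ldots\le n^{1/(2\alpha+1)}$, let $\mathbb G_d$ be the splines of degree $\alpha-1$ on $d$ equal intervals. Let $\Pi_d$ denote the projection onto $\mathbb G_d\ominus\mathbb G_{d/2}$, and also its kernel, with $\mathbb G_{1/2}=\{0\}$. Its rank is at most $Cd$, and $\|\Pi_d\varphi_z\|\le Cd^{-\alpha}$. With $\delta_d=d^{\alpha+1/2}/\sqrt n$, define

$$\hat\varphi=\sum_d\frac1n\sum_{i:\,n_i\ge1}\frac{h_{\delta_d}(n_i)}{n_i}\sum_jW_{ij}\,\Pi_d(t_{ij},\cdot).$$

The $d$th term estimates $\Pi_d\varphi$ with bias $E\{(E_Zh_{\delta_d}-1)\Pi_d\varphi_Z\}$. As in (6.5), its integrated variance is at most $Cd\,\omega(\delta_d)^2/(n\delta_d^2)$. So its root mean squared error is at most $Cd^{-\alpha}\omega(\delta_d)$. With $d=e^x$, Theorem 3.2 gives

$$d^{-\alpha}\omega(\delta_d)\lesssim\exp\big[-\alpha x-\Lambda\{a,\ell/2-(\alpha+\tfrac12)x\}\big],$$

where we use $\omega\le1$ if $\delta_d>e^{-2}$. By concavity, the right side is largest at $x=0$ or $x=\ell/(2\alpha+1)$. Its values there are $n^{-\Psi(s_n)}$ and $n^{-\alpha/(2\alpha+1)}$. The spline approximation error is $O(n^{-\alpha/(2\alpha+1)})$. Thus $\hat{\boldsymbol\Gamma}$ and $\hat{\mathbf g}$ converge at the stated rate.

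Raise every eigenvalue of $\hat{\boldsymbol\Gamma}(t)$ that is below $C_0^{-2}$ to that value. This is the Frobenius projection onto a convex set containing $\boldsymbol\Gamma(t)$, so it does not increase the error. The upper bound now follows from

$$\hat{\boldsymbol\Gamma}^{-1}\hat{\mathbf g}-\boldsymbol\beta=\hat{\boldsymbol\Gamma}^{-1}\{(\hat{\mathbf g}-\mathbf g)-(\hat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\boldsymbol\beta\}.$$

For the lower bound, first take the design and noise of Section 6 with $Z\equiv\ell$ and $\epsilon\equiv0$. This is Gaussian nonparametric regression with at most $2n\ell$ observations, with probability tending to one. The minimax rate for $N$ such observations is $N^{-\alpha/(2\alpha+1)}$ (Stone (1982)), which gives the first term.

If $a\le\ell/(4+\pi^2)$, use the construction in the proof of Theorem 3.1(d) with $d=1$. It satisfies (A6) and gives the lower bound $\ell^{-9}\omega(n^{-1/2})$. By Theorem 3.2 this is $\approx n^{-\Psi(s_n)}$.

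If $a>\ell/(4+\pi^2)$, then

$$\Psi(s_n)\ge\frac1\pi\arctan\frac\pi2+\frac2{4+\pi^2}>0.463>\frac6{13}\ge\frac\alpha{2\alpha+1},$$

so the second term is smaller than the first. ∎
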